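# SEPARABLE SIMPLEX-STRUCTURED MATRIX FACTORIZATION: A SHORT PROOF OF ROBUSTNESS FOR THE COMBINATORIAL MODEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Separable simplex-structured matrix factorization asks for $r$ columns of a data matrix whose convex hull with the origin nearly contains all the others. Gillis (2019) proved that the best-fitting choice recovers each true vertex to within $8\epsilon/\kappa+\epsilon$, where $\epsilon$ is the noise level and $\kappa$ measures how well the vertices are separated. We give a simpler proof with the same constants. Instead of tracking the mixing coefficients of the selected columns, it uses one convex function: the distance to the hull of all vertices but one. We also give short proofs of exact recovery in the absence of near-duplicates and of the tightness of the bound.

***Index Terms*—** separability, nonnegative matrix factorization, robustness to noise, convexity

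## 1. INTRODUCTION

Let $\Delta^r=\{h\in\mathbb{R}^r \mid h\ge 0,\ \sum_i h_i\le 1\}$. For a matrix $A$ with $r$ columns, write
$$\operatorname{hull}(A)=\{Ah \mid h\in\Delta^r\}$$
for the convex hull of its columns and the origin. In separable simplex-structured matrix factorization (separable SSMF), one observes noisy points of $\operatorname{hull}(W)$, among them the columns of $W$, and must locate these columns. The problem extends separable nonnegative matrix factorization, which is surveyed in [2, Ch. 7].

**Problem statement** We work in the setting of Gillis [1]. Lowercase letters denote columns, as in $w_k=W(:,k)$, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** *The data matrix is $\tilde X=X+N\in\mathbb{R}^{m\times n}$, where $X=WH$ and $W=X(:,\mathcal K^*)$ for a set $\mathcal K^*$ of $r$ indices. For every $j$, $h_j\in\Delta^r$ and $\|n_j\|\le\epsilon$. Moreover, $\max_k\|w_k\|=1$ and*
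$$\kappa=\min_{1\le k\le r}d_k(w_k)>0,$$
*where $d_k(x)$ is the distance from $x$ to the convex hull of $\{0\}\cup\{w_i \mid i\ne k\}$.*

The recovery error of an index set $\mathcal K$ is
$$q(\mathcal K)=\max_{1\le k\le r}\ \min_{j\in\mathcal K}\|w_k-\tilde x_j\|.$$

**Earlier analyses** Each of the three main families of methods has contributed ideas relevant here.

1. *Greedy algorithms.* Gillis and Vavasis [3] analyze successive projection using the fact that a strongly convex function is maximized over a polytope only at vertices. They show that the selected column has a mixing coefficient near one, and convert this into a distance bound. The nonnegative variant [4] selects the column farthest from the hull of those already found. This rule is the closest precedent we know for our use of $d_k$.

2. *Convex relaxations.* Arora et al. [5] measure conditioning by the distance from a vertex to the hull of the others. The linear program of Bittorf et al. [6] relies on the true columns fitting the noisy data to within $2\epsilon$, an observation that [1] uses and we reuse. Its analysis in [7] isolates the coefficient of one vertex and rescales the remaining ones.

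3. *Combinatorial approaches.* Gillis [1] proves that the best-fitting index set satisfies $q(\mathcal K)\le 8\epsilon/\kappa+\epsilon$. His proof, the only earlier one we know, introduces $B=H(:,\mathcal K)$ and $\alpha=\min_i\max_j B(i,j)$. After setting aside the case $\alpha=1$, it bounds the fitting error below in terms of $\alpha$ by a rescaling as in [7]. Comparison with $2\epsilon$ gives a large entry in each row of $B$, and a second expansion, as in [3], turns these entries into distances.

**Outline and contribution** Section 2 states the model. Section 3 proves the three theorems of [1], under their original numbers. The statements are due to Gillis, and our contribution is a simpler proof of the main one, Theorem 2. The idea is that some selected column must be nearly as far from the hull of the other vertices as $w_k$ is, and only points near $w_k$ are that far. The argument consists of Lemma 1 and one inequality checked at the vertices. It needs no matrix $B$, parameter $\alpha$, rescaling, case distinction or final expansion, and it invokes no result from the papers above.

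## 2. THE COMBINATORIAL FORMULATION

The model of [1] selects $r$ columns so as to minimize the worst residual:
$$\min_{|\mathcal K|=r} f(\mathcal K),\qquad f(\mathcal K)=\max_{1\le i\le n}\ \min_{z\in\Delta^r}\|\tilde x_i-\tilde X(:,\mathcal K)z\|. \tag{1}$$

We analyze it with two textbook facts.

- On $\operatorname{hull}(A)$, a convex function is at most the largest of its values at the origin and the columns of $A$. This is Jensen's inequality.
- The distance to a nonempty compact convex set, such as $d_k$, is convex and 1-Lipschitz. Indeed, let $p,p'$ be nearest points of the set to $x,x'$. Apply the triangle inequality to the distance from $\lambda x+(1-\lambda)x'$ to $\lambda p+(1-\lambda)p'$, and to the distance from $x$ to $p'$.

## 3. ROBUSTNESS OF MODEL (1)

We first show that an optimal index set nearly attains the value $d_k(w_k)$.

**Lemma 1.** *Under Assumption 1, let $\mathcal K$ be optimal for (1). For each $k$, some $j\in\mathcal K$ satisfies $d_k(w_k)-d_k(x_j)\le 4\epsilon$.*

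*Proof.* Each residual $\tilde x_i-\tilde X(:,\mathcal K^*)h_i=n_i-N(:,\mathcal K^*)h_i$ has norm at most $2\epsilon$, so $f(\mathcal K)\le f(\mathcal K^*)\le2\epsilon$. As $w_k$ is within $\epsilon$ of a column of $\tilde X$, it is within $3\epsilon$ of some $y\in\operatorname{hull}(\tilde X(:,\mathcal K))$. Since $d_k$ is convex, nonnegative and zero at the origin, $d_k(y)\le d_k(\tilde x_j)$ for some $j\in\mathcal K$. Since $d_k$ is 1-Lipschitz,
$$d_k(w_k)\le d_k(y)+3\epsilon\le d_k(\tilde x_j)+3\epsilon\le d_k(x_j)+4\epsilon. \qquad\square$$

**Without near-duplicates** If no other column is close to being pure, the lemma identifies $\mathcal K^*$ exactly. This result is not needed for the main theorem.

**Theorem 1.** *Under Assumption 1, let $H=[I_r,H']\Pi$, where $\Pi$ is a permutation matrix and the largest entry of $H'$ is $\beta<1$. If $\epsilon<(1-\beta)\kappa/4$, then $\mathcal K^*$ is the only optimal solution of (1), and $q(\mathcal K^*)\le\epsilon$.*

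*Proof.* Let $\mathcal K$ be optimal, fix $k$, and take $j\in\mathcal K$ from Lemma 1. Convexity gives $d_k(x_j)\le H(k,j)\,d_k(w_k)$, so $(1-H(k,j))\kappa\le4\epsilon$ and $H(k,j)>\beta$. Thus $j$ indexes the $k$th column of the identity block. This holds for all $k$, so $\mathcal K=\mathcal K^*$. The bound on $q(\mathcal K^*)$ is the bound on the noise. □

**With near-duplicates** We now prove the main theorem.

**Theorem 2.** *Under Assumption 1, every optimal solution $\mathcal K$ of (1) satisfies*
$$q(\mathcal K)\le\frac{8\epsilon}{\kappa}+\epsilon.$$

*Proof.* Fix $k$. For all $x\in\operatorname{hull}(W)$,
$$d_k(x)+\frac{\kappa}{2}\,\|w_k-x\|\le d_k(w_k). \tag{2}$$
Indeed, the left side is convex, equals $d_k(w_k)$ at $w_k$, and is at most $0+\frac\kappa2\cdot2\le d_k(w_k)$ at the origin and at the other columns of $W$.

Taking $x=x_j$ with $j\in\mathcal K$ from Lemma 1 gives $\frac\kappa2\|w_k-x_j\|\le4\epsilon$. Hence $\|w_k-\tilde x_j\|\le 8\epsilon/\kappa+\epsilon$. □

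**Remark 1.** The proof works in any norm. It does not use the hypothesis $\epsilon<\kappa/4$ of [1], although the bound is informative only in that range.

**Tightness of the bound** For completeness, we show that the order $\epsilon/\kappa$ cannot be improved for (1). As in [1], the example is a flat triangle with an extra point on one edge. We choose the coordinates and the noise differently to shorten the computation.

**Theorem 3.** *For all $0<\kappa\le1/20$ and $0<\epsilon<\kappa/4$, there is an instance satisfying Assumption 1 for which (1) has a unique optimal solution $\mathcal K$, and*
$$q(\mathcal K)\ge\frac{3\epsilon}{2\kappa}>\sqrt2\,\frac{\epsilon}{\kappa}+\sqrt2\,\epsilon.$$

*Proof.* Put $t=3\epsilon/(2\kappa)<3/8$, $\mathcal K^*=\{1,2,3\}$ and
$$X=\begin{pmatrix}1&-1&0&t\\0&0&\kappa&(1-t)\kappa\end{pmatrix},\qquad N=\begin{pmatrix}0&0&0&0\\ \epsilon&\epsilon&-\epsilon&\epsilon\end{pmatrix}.$$
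Assumption 1 holds because $x_4=tw_1+(1-t)w_3$ and the values $d_k(w_k)$ are $1,1,\kappa$. Each feasible index set omits one column.

- *Omitting column 3 gives $f\le\epsilon$.* The segment $[\tilde x_2,\tilde x_4]$ meets the vertical axis at height $\epsilon+\kappa\frac{1-t}{1+t}\ge\epsilon+\kappa(1-2t)=\kappa-2\epsilon>0$. The hull contains the origin, so it also contains $(0,\kappa-2\epsilon)$, which is at distance $\epsilon$ from $\tilde x_3$.
- *Omitting column 4 gives $f>\epsilon$.* The linear form $(a,b)\mapsto(\kappa-2\epsilon)a+b$ has norm less than $5/4$. It is at most $\kappa-\epsilon$ at $0,\tilde x_1,\tilde x_2,\tilde x_3$, and exceeds this value by $2(1-t)\epsilon>5\epsilon/4$ at $\tilde x_4$.
- *Omitting column 1 or 2 gives $f\ge1-t>\epsilon$*, as the first coordinates show.

Hence $\mathcal K=\{1,2,4\}$. Each selected column differs from $w_3$ by at least $t$ in the first coordinate, so $q(\mathcal K)\ge t$. Finally, $3/2>\sqrt2(1+\kappa)$ for $\kappa\le1/20$. □

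## 4. CONCLUSION

Gillis's bound for model (1) follows from two estimates on the gap $d_k(w_k)-d_k(x_j)$. Optimality makes it at most $4\epsilon$ for some selected column, and convexity makes it at least $\frac\kappa2\|w_k-x_j\|$ for every column. Theorems 2 and 3 place the best constant in front of $\epsilon/\kappa$ between $3/2$ and $8$. We have not determined its exact value.

## 5. REFERENCES

[1] N. Gillis, "Separable simplex-structured matrix factorization: Robustness of combinatorial approaches," in *IEEE International Conference on Acoustics, Speech and Signal Processing (ICASSP)*, 2019.

[2] N. Gillis, *Nonnegative Matrix Factorization*, SIAM, Philadelphia, 2020.

[3] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 36, no. 4, pp. 698–714, 2014.

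[4] N. Gillis, "Successive nonnegative projection algorithm for robust nonnegative blind source separation," *SIAM Journal on Imaging Sciences*, vol. 7, no. 2, pp. 1420–1450, 2014.

[5] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *ACM Symposium on Theory of Computing*, 2012, pp. 145–162.

[6] V. Bittorf, B. Recht, C. Ré, and J. A. Tropp, "Factoring nonnegative matrices with linear programs," in *Advances in Neural Information Processing Systems*, 2012, pp. 1214–1222.

[7] N. Gillis, "Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices," *SIAM Journal on Matrix Analysis and Applications*, vol. 34, no. 3, pp. 1189–1212, 2013.
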